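# Sharp rates for the common-directions method with subspaces of proportional dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** The common-directions method of Lee, Wang and Lin minimizes a smooth convex function over one subspace per iteration, and subspaces of dimension two already give the optimal first-order rates. We determine what can be gained from arbitrary subspaces of dimension $m$ in $\mathbf R^n$, when an iteration reveals only an exact subspace minimizer and the local behavior of the objective there. Let $\theta=1-m/n$ and let $N+1$ be the number of iterations. If $n$ exceeds a polynomial in $N$, $1/\theta$ and $1/\eta$, the minimax expected error of randomized methods is, up to a factor $1\pm\eta$, exactly $\theta$ times the minimax error of first-order methods. Deterministic methods gain nothing, not even in the constant, as long as $m\le n-2N-2$. For strongly convex problems with condition number $\kappa$, the randomized complexity is $\Theta(\sqrt{\theta\kappa}\log(1/\epsilon))$, provided that $\theta(\kappa-1)\ge1$ and $n$ exceeds a polynomial in $\kappa/\epsilon$. The optimal method uses the step taken in a random subspace to remove noise from the gradient.

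**Keywords** Smooth optimization · Subspace method · Optimal method · Lower bound · Randomization

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q25

## 1 Introduction

The problem studied here is

$$\min_{w\in\mathbf R^n}\ f(w),\tag{1}$$

where $f$ is convex, $\nabla f$ is $\rho$-Lipschitz continuous, and some minimizer has norm at most $R$. At each iteration, the common-directions method of Lee, Wang and Lin [13, Algorithm 1] selects a matrix $P$ with $m$ columns and minimizes $f(w+Pt)$ over $t$. They prove that two suitable columns give error $O(\rho R^2/N^2)$ after $N$ iterations. For $\sigma$-strongly convex $f$ and $\kappa=\rho/\sigma$, they obtain the complexity $O(\sqrt\kappa\log(1/\epsilon))$.

These rates are optimal for first-order methods, but the framework of [13] is much wider. The number of columns is unrestricted, and the columns may be Newton-type or random directions. With $m=n$, one iteration solves (1). We ask how the best possible rate changes between these extremes.

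Fix dimension budgets $m_0,\dots,m_N<n$. At iteration $k=0,\dots,N$, a *subspace method* chooses a point $y_k$ and a linear subspace $S_k$ with $\dim S_k\le m_k$. The choice may depend on all earlier answers and, for a randomized method, on a random seed. The answer consists of a point

$$w_k\in\arg\min\{f(w):w\in y_k+S_k\}\tag{2}$$

and the germ of $f$ at $w_k$, that is, everything shared by all functions that agree with $f$ near $w_k$. The germ includes the value and all derivatives that exist. The output is $w_N$.

Taking $S_k=\{0\}$ gives an ordinary evaluation at any chosen point. With exact subproblem solutions and directions built from local information at the iterates, the method of [13] is the case $m_0=0$, $y_k=w_{k-1}$. This covers its gradient, momentum and diagonal Newton directions.

When all budgets equal $m$ and $n$ is large, we show that the best worst-case error is asymptotic to

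$$\Big(1-\frac mn\Big)\frac{\rho R^2}{N^2}\quad\text{for randomized methods},\qquad \frac{\rho R^2}{N^2}\quad\text{for deterministic methods}.$$

Our theorems identify the constant for each $N$ and each sequence of budgets.

### 1.1 Related work and our contributions

Lower bounds of order $N^{-2}$ go back to Nemirovsky and Yudin [15]. The exact first-order minimax error is attained by the optimized gradient method (OGM) of Kim and Fessler [11], as Drori [6] proved. Drori and Taylor showed that exact searches in spans of gradients attain the same bound [7], and they gave sharp lower bounds for strongly convex functions [8].

Recently, Kuruzov, Dorofeev and Gasnikov [12] studied which memories of past gradients and steps make exact subspace searches accelerated. They also recall Nemirovski's extension of the classical lower bound to affine queries of fixed dimension. The usual argument makes each hidden direction orthogonal to all subspaces queried so far. It therefore needs $n$ of order $Nm$ and gives no rate when $m$ is proportional to $n$.

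Random subspaces have been combined with acceleration for linear systems [5] and for methods that observe only projected gradients [17]. Cartis, Massart and Otemissov [4] use conic geometry to analyze minimization over random subspaces in global optimization. To our knowledge, the optimal rate under (2) was not known for proportional dimensions. We contribute the following.

1. We give a randomized method whose guarantee in high dimension is that of OGM multiplied by $1-m/n$ (Theorem 1).
2. We prove a matching lower bound for all randomized subspace methods in high dimension. The same proof extends Drori's bound to deterministic methods with $m\le n-2N-2$ (Theorem 2).
3. We derive the corresponding orders for strongly convex problems (Theorem 3).

Several ingredients are borrowed. The potential function is that of OGM. The analysis of one random subspace uses Gordon's theorem [9] and polarity, in the manner of [1, 18]. In high-dimensional regression, it is known that an estimation error plus a suitable multiple of a subgradient behaves like Gaussian noise [2, 14]. Proposition 1 is a statement of this kind that holds uniformly over smooth convex functions, and we use it to shorten the gradient.

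Our hard functions smooth a maximum of affine pieces as in [10]. The coefficients are modeled on [6, 8], and the directions are hidden at random as in [19]. Wall terms were used against parallel methods in [3]. Our wall has a different task: it penalizes leaving the span of the hidden directions without revealing that span.

### 1.2 Notations and assumptions

Norms are Euclidean, $f^*=\min f$, and $\Omega$ is the solution set. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, which may change between occurrences. Methods and selections in (2) are assumed measurable.

**Assumption 1** The function $f$ is convex, $\nabla f$ is $\rho$-Lipschitz continuous, and $\Omega$ is bounded and contains a point $w^*$ with $\|w^*\|\le R$.

Boundedness of $\Omega$ makes all sublevel sets compact, so (2) has a solution. No bound on their size is used. Our upper bounds hold for any selection in (2), and our hard functions have unique subspace minimizers.

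Put $\theta_k=1-m_k/n$ and $\theta_{\min}=\min_k\theta_k$. Starting from $A_{-1}=0$, define $\alpha_k>0$ and $A_k=A_{k-1}+\alpha_k$ by

$$\theta_k\alpha_k^2=2A_k\quad(k<N),\qquad \theta_N\alpha_N^2=A_N.\tag{3}$$

Write $\bar A_N$ for the value of $A_N$ when every $\theta_k$ is one. Then $\rho R^2/(2\bar A_N)$ is the first-order minimax error of [6, 11]. If $\theta_k\equiv\theta$, then $A_N=\bar A_N/\theta$. From (3) and $\sqrt{A_k}-\sqrt{A_{k-1}}=\alpha_k/(\sqrt{A_k}+\sqrt{A_{k-1}})$, we obtain

$$1\le\alpha_k\le A_k\le\frac{2(N+1)^2}{\theta_{\min}},\qquad (N+1)^2\le2\bar A_N,\qquad \lim_{N\to\infty}\frac{2\bar A_N}{N^2}=1.\tag{4}$$

### 1.3 Organization

Section 2 presents the method and its rate. Section 3 gives the lower bounds, Sect. 4 treats strongly convex problems, and Sect. 5 discusses what remains open. The proofs are collected in the Appendix.

## 2 Common-directions method with optimal convergence rates

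We first describe the random subspace. Let $\delta=1/\lfloor n^{1/30}\rfloor$. Given $\theta\in(0,1]$, draw $j$ uniformly from $\{1,\dots,\delta^{-3}\}$, and then draw $S$ uniformly among the subspaces of codimension

$$r=\min\big\{n,\ \lceil(\sqrt\theta+j\delta^5)^2n\rceil\big\}.\tag{5}$$

Thus $\dim S\le(1-\theta)n$. The slight randomness in $r$ lets us dispense with a bound on the sublevel sets.

Let $w$ minimize $f$ on $y+S$ and let $g=\nabla f(w)$. Put $d=(w-y)/\|w-y\|$, with $d=0$ if $w=y$. In the momentum update, we replace $g$ by

$$\hat g=\theta g-\sqrt{\theta(1-\theta)}\,\|g\|\,d.\tag{6}$$

To see the purpose of (6), take $f(w)=\|w-w^*\|^2/2$. Then $g$ is the projection of $\nabla f(y)$ onto $S^\perp$. Its mean is about $\theta\nabla f(y)$, but its norm is about $\sqrt\theta\,\|\nabla f(y)\|$. The step $d$ cancels the noise, and $\hat g$ is close to the mean.

> **Algorithm 1: Common-directions method with random subspaces**
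>
> Set $v_0=z_{-1}=0$ and compute the weights (3). For $k=0,\dots,N$:
>
> 1. Set $y_k=(A_{k-1}z_{k-1}+\alpha_kv_k)/A_k$.
> 2. Independently of the past, draw $S_k$ by (5) with $\theta=\theta_k$.
> 3. Obtain $w_k$ from (2), set $g_k=\nabla f(w_k)$, and compute $\hat g_k$ by (6).
> 4. Set $z_k=w_k-g_k/\rho$ and $v_{k+1}=v_k-\alpha_k\hat g_k/\rho$.

The algorithm does not use $R$ or any second derivatives.

**Theorem 1** *Under Assumption 1, Algorithm 1 satisfies*

$$\mathbb E f(w_N)-f^*\le\exp\big(CA_Nn^{-1/30}\big)\,\frac{\rho R^2}{2A_N}.$$

*For $\eta\in(0,1]$, the exponential factor is at most $1+\eta$ if*

$$n\ge\Big(\frac{C(N+1)}{\eta\,\theta_{\min}}\Big)^{C}.\tag{7}$$

*If all budgets are zero, the algorithm is deterministic and the exponential factor can be omitted.*

In the last case, Algorithm 1 is OGM. The gain in the other cases comes from the next result. It says that $\hat g$ is shorter than $g$ by the factor $\sqrt\theta$, yet has almost the same inner product with any vector fixed in advance.

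**Proposition 1** *Let $f$ satisfy Assumption 1, and fix $y,u\in\mathbf R^n$ and $\theta\in(0,1]$. With $S$, $g$ and $\hat g$ as in (5)–(6), we have $\|\hat g\|^2\le\theta\|g\|^2$ and*

$$\mathbb E\,|\langle\hat g-g,u\rangle|\le Cn^{-1/30}\,\|u\|\sqrt{\rho\,(f(y)-f^*)}.$$

If $m_k\ge1$ for $k\ge1$, Algorithm 1 can be made a descent method of exactly the form in [13]. Choose a unit vector $e$ with $y_k-w_{k-1}\in\mathbf Re$. Draw $S'\subset e^\perp$ by the rule (5) in dimension $n-1$, and take $S_k=\mathbf Re+S'$. Then $\dim S_k\le m_k$ and $y_k+S_k=w_{k-1}+S_k$. In (6), use the direction of the component of $w_k-y_k$ in $e^\perp$.

Proposition 1 now applies on $y_k+e^\perp$ to the function $x\mapsto\min_tf(x+te)$. This function is convex and $\rho$-smooth, has minimum $f^*$, is at most $f$, and has gradient $g_k$ at the projection of $w_k$. The proof of Theorem 1 is therefore unchanged.

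## 3 Lower bounds for arbitrary common directions

No other choice of directions improves on Theorem 1 in high dimension, and randomization is necessary for the gain.

**Theorem 2** *Let $\eta\in(0,1]$ and consider a subspace method with budgets $m_0,\dots,m_N$.*

1. *If (7) holds with a sufficiently large $C$, there is an $f$ satisfying Assumption 1 with*
$$\mathbb Ef(w_N)-f^*\ge(1-\eta)\frac{\rho R^2}{2A_N}.$$
2. *If the method is deterministic and $m_k\le n-2N-2$ for all $k$, there is an $f$ satisfying Assumption 1 with*
$$f(w_N)-f^*\ge(1-\eta)\frac{\rho R^2}{2\bar A_N}.$$

Since $\eta$ is arbitrary in part 2, the deterministic minimax error in that range equals $\rho R^2/(2\bar A_N)$.

With exact subproblem solutions and two directions, [13, Theorem 1] gives error at most $4\rho R^2/(N+1)^2$. Part 1 shows that, under (7), even $n/2$ directions per iteration can improve this guarantee by a factor of at most about eight for large $N$ and small $\eta$.

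Theorem 2 follows from a general construction.

**Proposition 2** *Let $\rho=R=1$. Let $\mu,\varepsilon$ and $\vartheta_k,a_k,b_k$ $(0\le k\le N)$ lie in $(0,1]$, with $\sum_ka_k^2\le1$ and*

$$a_kb_k-a_{k+1}(b_{k+1}+\mu a_{k+1})\ge\frac{b_k(b_k+\mu a_k)}{\vartheta_k+\mu}+\varepsilon\qquad(0\le k<N).\tag{8}$$

*Put $\vartheta=\min_k\vartheta_k$, and consider a subspace method for which one of the following holds.*

*(i) We have $m_k\le(1-\vartheta_k)n$ for all $k$, and $n\ge(C(N+1)/(\varepsilon\vartheta))^8$.*

*(ii) The method is deterministic and $m_k\le n-2N-2$ for all $k$.*

*Then there is a $\mu/(1+\mu)$-strongly convex $f$ satisfying Assumption 1 such that, with probability at least $1-\varepsilon$,*

$$f(w_N)-f^*\ge a_Nb_N-\frac{b_N^2}{2\vartheta_N}-\varepsilon.\tag{9}$$

The hard function grows quadratically away from the span of $N+1$ hidden directions. A subspace chosen without knowing the next hidden direction misses about a fraction $\vartheta_k$ or more of its squared length. Advancing a distance $t$ along that direction therefore costs at least about $\vartheta_kt^2/2$. Condition (8) ensures that the resulting advance exposes no further direction.

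## 4 Strongly convex problems

For strongly convex functions, randomization replaces $\kappa$ by $\theta\kappa$.

**Theorem 3** *Let $\kappa=\rho/\sigma\ge2$ and $\epsilon\in(0,1/8]$. Let all budgets equal $m$, and put $\theta=1-m/n$. Let $T$ be the least number of iterations with which a subspace method guarantees expected error at most $\epsilon\sigma R^2$ on every $\sigma$-strongly convex $f$ satisfying Assumption 1.*

1. *For randomized methods, if $\theta(\kappa-1)\ge1$ and $n\ge(C\kappa/\epsilon)^C$, then*
$$\tfrac14\sqrt{\theta\kappa}\,\ln\frac1{4\epsilon}\ \le\ T\ \le\ \big\lceil\sqrt{8\theta\kappa}\,\big\rceil\Big\lceil\log_2\frac1\epsilon\Big\rceil.$$
2. *For deterministic methods,*
$$T\ge\min\Big\{\frac{n-m}2,\ \tfrac14\sqrt\kappa\,\ln\frac1{4\epsilon}\Big\}.$$

Under these assumptions, saving a factor $K$ over the iteration bound of [13] requires subspaces that omit only a fraction $O(K^{-2})$ of the dimensions.

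## 5 Conclusions

In high dimension, the two-dimensional subspaces of [13] are optimal up to a constant factor among all subspaces of dimension at most $n/2$, whatever local information and randomness are used to build them. Larger subspaces reduce the worst-case error by precisely the factor $1-m/n$ in the high-dimensional limit, and only through randomization. Since we count outer iterations and a subproblem with $m$ close to $n$ is expensive, Algorithm 1 serves mainly to show that the lower bound is sharp.

Our lower bounds do not cover nonlinear search manifolds, or methods that use information from inner iterates without counting those evaluations. The polynomial in (7) has a large degree that we have not optimized. The sharp constant in the strongly convex rate also remains open.

## A Proofs

### A.1 Proof of Theorem 1

Dividing $f$ by $\rho$, we may assume $\rho=1$. Put $\Phi_{-1}=\|w^*\|^2/2$ and

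$$\Phi_k=A_k(f(w_k)-f^*)+\tfrac12(A_k-\theta_k\alpha_k^2)\|g_k\|^2+\tfrac12\|v_{k+1}-w^*\|^2.$$

By (3), $\Phi_N\ge A_N(f(w_N)-f^*)$. For $k<N$, the middle term is $-A_k\|g_k\|^2/2$, so the descent lemma gives

$$\Phi_k\ge A_k(f(z_k)-f^*)+\tfrac12\|v_{k+1}-w^*\|^2.\tag{10}$$

The standard inequality $f(x)\ge f(w_k)+\langle g_k,x-w_k\rangle+\frac12\|\nabla f(x)-g_k\|^2$ [16, Theorem 2.1.5] can be written as

$$f(x)-\tfrac12\|\nabla f(x)\|^2\ge f(w_k)+\tfrac12\|g_k\|^2+\langle g_k,x-\nabla f(x)-w_k\rangle.$$

Add its instances at $x=w_{k-1}$ and $x=w^*$ with weights $A_{k-1}$ and $\alpha_k$, omitting the first when $k=0$. The inner products sum to

$$A_k\langle g_k,y_k-w_k\rangle+\alpha_k\langle g_k,w^*-v_k\rangle,$$

and the first term vanishes by (2). Also, $\|\hat g_k\|^2\le\theta_k\|g_k\|^2$ gives

$$\tfrac12\|v_{k+1}-w^*\|^2\le\tfrac12\|v_k-w^*\|^2+\alpha_k\langle\hat g_k,w^*-v_k\rangle+\tfrac12\theta_k\alpha_k^2\|g_k\|^2.$$

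Together these yield

$$\Phi_k\le\Phi_{k-1}+\alpha_k\langle\hat g_k-g_k,w^*-v_k\rangle.\tag{11}$$

By (10), $\|w^*-v_k\|^2\le2\Phi_{k-1}$. By convexity, (10) and $1\le\alpha_k\le A_k$,

$$f(y_k)-f^*\le\frac{A_{k-1}(f(z_{k-1})-f^*)+\alpha_k\|v_k-w^*\|^2/2}{A_k}\le\Phi_{k-1}.$$

Given the past, $y_k$ and $w^*-v_k$ are fixed. Proposition 1 and (11) therefore imply

$$\mathbb E\Phi_k\le(1+Cn^{-1/30}\alpha_k)\,\mathbb E\Phi_{k-1}.$$

Multiplying these inequalities and using $\sum_k\alpha_k=A_N$ proves the bound. The statement about (7) follows from (4). If all budgets vanish, then $S_k=\{0\}$ and $\hat g_k=g_k$, so the last term of (11) is zero. ∎

### A.2 Proof of Proposition 1

Let $\xi\sim\mathcal N(0,I/n)$. We use two standard facts. First, every 1-Lipschitz function of $\xi$ has variance at most $1/n$. The second is Gordon's escape theorem [9]. If $\mathcal T$ is a nonempty compact subset of the unit sphere, $L$ is a uniformly random subspace of codimension $r\ge1$, and $t\ge0$, then

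$$\mathbb E\max_{x\in\mathcal T}\langle\xi,x\rangle\le\sqrt{\frac{r-1}n}-t\quad\Longrightarrow\quad\mathbb P(L\cap\mathcal T\ne\emptyset)\le e^{-nt^2/2}.\tag{12}$$

This form follows by writing $L=\ker G$ for a standard Gaussian $r\times n$ matrix $G$. Gordon's inequality gives $\mathbb E\min_{x\in\mathcal T}\|Gx\|\ge\sqrt{r-1}-\sqrt n\,\mathbb E\max_{x\in\mathcal T}\langle\xi,x\rangle$, and Gaussian concentration gives (12).

Since $g\perp d$, (6) implies $\|\hat g\|^2\le\theta\|g\|^2$ and $\|\hat g-g\|^2\le(1-\theta)\|g\|^2$. If $f(y)=f^*$ or $u=0$, there is nothing more to prove. Otherwise, translate and rescale so that

$$y=0,\qquad\rho=1,\qquad f^*=0,\qquad f(0)=1,\qquad\|u\|=1.$$

Then $\|g\|^2\le2f(w)\le2$, and it suffices to show $\mathbb E|\langle\hat g-g,u\rangle|=O(\delta)$. This is immediate if $\delta>1/4$ or $1-\theta\le4\delta^2$, so we exclude both cases. Put

$$\tau=\delta^7,\qquad\varphi_i=\sqrt\theta+i\delta^5\quad(0\le i\le\delta^{-3}).$$

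We have $\varphi_i\le1-\delta^2$, $n\ge\delta^{-30}$ and $r=\lceil\varphi_j^2n\rceil<n$. Where they are defined, let

$$d(x)=\frac x{\|x\|},\qquad\nu(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad e(x)=\sqrt\theta\,d(x)+\sqrt{1-\theta}\,\nu(x).$$

If $w$ and $g$ are nonzero, then

$$\hat g-g=-\sqrt{1-\theta}\,\|g\|\,e(w).\tag{13}$$

**I. Critical levels.** For $\lambda\in[0,1)$, the set $K_\lambda=\{f\le\lambda\}$ is compact and convex and omits the origin. Let $H_\lambda(\xi)$ be the norm of the projection of $\xi$ onto the cone generated by $K_\lambda$. This is a 1-Lipschitz function of $\xi$, and

$$H_\lambda(\xi)=\max\Big\{0,\max_{x\in K_\lambda}\langle\xi,d(x)\rangle\Big\}.$$

Its mean $s(\lambda)$ is nondecreasing. As $\lambda\uparrow1$, the sets $d(K_\lambda)$ exhaust the open hemisphere of descent directions at the origin. Hence $\lim_{\lambda\uparrow1}s(\lambda)\ge\sqrt{1-2/n}>\varphi_i+\tau$, and we may define

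$$\lambda_i=\inf\{\lambda\in[0,1):s(\lambda)\ge\varphi_i+\tau\}<1.$$

If $\lambda_i>0$, convexity shows that $K_{\lambda_i}$ is the closure of $\bigcup_{\lambda<\lambda_i}K_\lambda$. Monotone convergence then gives

$$s(\lambda_i)\le\varphi_i+\tau.\tag{14}$$

The numbers $\lambda_i$ are nondecreasing and lie in $[0,1]$. So, except with probability $2\delta$, the random index $j$ satisfies

$$\lambda_j-\lambda_{j-1}<\delta^2/2.\tag{15}$$

Fix such an index from now on.

**II. The subspace reaches the level $\lambda_j$.** Let $\lambda\in(\lambda_j,1)$. If $S$ misses $K_\lambda$, strict separation shows that $S^\perp$ contains a unit vector of the polar cone of $K_\lambda$. Let $\mathcal T$ be the set of unit vectors of this polar cone. Moreau's orthogonal decomposition with respect to a cone and its polar gives

$$\mathbb E\max_{x\in\mathcal T}\langle\xi,x\rangle\le\sqrt{1-\mathbb EH_\lambda^2}\le\sqrt{1-(\varphi_j+\tau)^2}\le\sqrt{\frac{n-r-1}n}-\frac{\tau^2}4.$$

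The last step uses $r\le\varphi_j^2n+1$ and $2/n\le\tau^2/2$. Apply (12) to $S^\perp$ and let $\lambda\downarrow\lambda_j$. This gives

$$\mathbb P(f(w)>\lambda_j)\le e^{-n\tau^4/32}=O(\delta).\tag{16}$$

**III. Points that are well aligned with $\xi$.** Let $K=\{x\in K_{\lambda_j}:\|\nabla f(x)\|\ge\delta\}$. If $K$ is empty, (16) completes the proof, so assume that it is not.

For $x\in K$, put $x'=x-\delta\nu(x)$. Smoothness and (15) give $f(x')\le f(x)-\delta^2/2<\lambda_{j-1}$. In particular $\lambda_j\ge\lambda_{j-1}>0$, so (14) holds for both indices. Moreover, for $\|h\|\le1$,

$$f(x'+\delta h)\le f(x)-\delta\big(\|\nabla f(x)\|-\delta\big)\big(1-\langle\nu(x),h\rangle\big)\le\lambda_j.\tag{17}$$

By Chebyshev's inequality, with probability at least $1/2$,

$$\big|\|\xi\|-1\big|\le\tau,\qquad|\langle\xi,u\rangle|\le\tau,\qquad H_{\lambda_i}(\xi)\le\varphi_i+2\tau\quad(i=j-1,j).\tag{18}$$

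We claim that there is an absolute constant $C_0$ such that, whenever (18) holds,

$$x\in K,\quad\langle\xi,d(x)\rangle>\varphi_j-\tau\quad\Longrightarrow\quad\|\xi-e(x)\|\le C_0\delta.\tag{19}$$

Take such an $x$. Since $x'\in K_{\lambda_{j-1}}$, $\|d(x')-d(x)\|\le2\delta/\|x\|$ and $\|\xi\|\le2$,

$$\varphi_j-\tau-\frac{4\delta}{\|x\|}\le\langle\xi,d(x')\rangle\le\varphi_{j-1}+2\tau.$$

It follows that $\delta/\|x\|\ge\delta^5/8$.

Write $\xi=p+q$, where $p$ is the projection onto the cone generated by $K_{\lambda_j}$, $q$ lies in its polar, and $p\perp q$. Then $\varphi_j-\tau<\|p\|\le\varphi_j+2\tau$. By (17), the ball of radius $\delta$ about $x'$ lies in $K_{\lambda_j}$, so $\langle q,x'\rangle+\delta\|q\|\le0$. Equivalently,

$$-\langle q,d(x)\rangle\ge\frac\delta{\|x\|}\big(\|q\|-\langle q,\nu(x)\rangle\big).$$

Consequently,

$$3\tau\ge\|p\|-\langle\xi,d(x)\rangle\ge\big(\|p\|-\langle p,d(x)\rangle\big)+\frac{\delta^5}8\big(\|q\|-\langle q,\nu(x)\rangle\big).$$

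Both brackets are nonnegative. For a unit vector $h$ and any vector $a$, we have $\big\|a-\|a\|h\big\|^2=2\|a\|(\|a\|-\langle a,h\rangle)$. Since $\|p\|,\|q\|\le2$, we obtain

$$\big\|p-\|p\|d(x)\big\|^2\le12\tau,\qquad\big\|q-\|q\|\nu(x)\big\|^2\le96\delta^2.$$

Finally, $\|p\|=\sqrt\theta+O(\delta^2)$ and $\|q\|^2=\|\xi\|^2-\|p\|^2=1-\theta+O(\delta^2)$. Thus $\|q\|=\sqrt{1-\theta}+O(\delta)$, and (19) follows.

**IV. The subspace avoids the bad points.** Consider the compact set

$$B=\{x\in K:|\langle e(x),u\rangle|\ge(C_0+1)\delta\}.$$

If $B$ is nonempty, (18) and (19) show that the 1-Lipschitz function $\max_{x\in B}\langle\xi,d(x)\rangle$ is at most $\varphi_j-\tau$ with probability at least $1/2$. By the variance bound, its mean is at most

$$\varphi_j-\tau+\sqrt{2/n}\le\sqrt{(r-1)/n}-\tau/2.$$

By (12), $S$ meets $B$ with probability at most $e^{-n\tau^2/8}=O(\delta)$.

Together with (15) and (16), this shows that $w\in K_{\lambda_j}\setminus B$ with probability $1-O(\delta)$. On that event, either $\|g\|<\delta$ or $|\langle e(w),u\rangle|=O(\delta)$. In both cases $|\langle\hat g-g,u\rangle|=O(\delta)$, by (13) in the second. On the complementary event, this quantity is at most $\sqrt2$. Taking expectations completes the proof. ∎

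### A.3 Proof of Theorem 2

By scaling, take $\rho=R=1$. We apply Proposition 2 with $\vartheta_k=\theta_k$. For part 2, we replace every $\theta_k$ by one throughout this proof, including in (3).

Define $c_0>\dots>c_{N+1}$ by

$$c_{N+1}=\frac1{2A_N},\qquad c_{k+1}=c_k\Big(1-\frac{\alpha_k}{2A_k}\Big).$$

Then $A_kc_{k+1}-A_{k-1}c_k=\alpha_kc_k/2$, so $\sum_{k=0}^N\alpha_kc_k=1$. Put

$$t=1-\frac\eta4,\qquad a_k=\sqrt{\alpha_kc_k},\qquad b_k=t\sqrt{\frac{c_k}{\alpha_k}},\qquad\mu=\varepsilon=\frac{\eta\,\theta_{\min}}{100A_N^2}.$$

We have $\sum_ka_k^2=1$ and $b_k\le a_k\le1$. For $k<N$, (3) gives

$$a_kb_k-a_{k+1}b_{k+1}-\frac{b_k^2}{\theta_k}=t(1-t)\frac{c_k\alpha_k}{2A_k}\ge\frac{3\eta}{64A_N^2}\ge\mu+\frac\mu{\theta_k}+\varepsilon.$$

This implies (8). At the last index, (3) gives

$$a_Nb_N-\frac{b_N^2}{2\theta_N}=tc_N-t^2c_N\frac{\alpha_N}{2A_N}\ge\frac t{2A_N}.$$

In part 1, condition (i) follows from (4) and (7). In part 2, condition (ii) holds by assumption. The expected error is therefore at least

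$$(1-\varepsilon)\Big(\frac t{2A_N}-\varepsilon\Big)\ge\frac{1-\eta}{2A_N}.\qquad∎$$

### A.4 Proof of Proposition 2

**I. The hard function.** Let $\gamma=c\,\varepsilon\vartheta^2/\sqrt{N+1}$, where $c>0$ is a small absolute constant. For orthonormal vectors $u_0,\dots,u_N$, write $\zeta_i=\langle u_i,z\rangle$ and put $w^*=-\sum_ia_iu_i$. For $0\le k\le N$, define

$$\ell_k(z)=b_k(\zeta_k+a_k)+\mu\sum_{i\le k}a_i(\zeta_i+a_i),\qquad\ell_{N+1}(z)=\mu\sum_{i\le N}a_i(\zeta_i+a_i),$$

and the walls

$$\Psi_k(z)=\max\big\{\langle p,z\rangle:\ \|p\|\le1/\gamma,\ \ |\langle p,u_i\rangle|\le\gamma\ \text{ for }i\le k\big\}.$$

Each $\ell_j$ vanishes at $w^*$ and has gradient norm at most two. Let $z^{\perp k}$ be the component of $z$ orthogonal to $u_0,\dots,u_k$. Then

$$\Psi_k(z)\ge\|z^{\perp k}\|/\gamma,\qquad\Psi_k(z)\le\|z\|\ \text{ if }z^{\perp k}=0,\qquad\Psi_N\le\Psi_k.\tag{20}$$

Set

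$$h_k=\max\{\ell_0,\dots,\ell_k,\ 3\|\cdot\|-3,\ \Psi_k-3\}\quad(k<N),$$

$$h_N=\max\{\ell_0,\dots,\ell_{N+1},\ 3\|\cdot\|-3,\ \Psi_N-3\},$$

and

$$F_k=h_k+\frac\mu2\|\cdot\|^2,\qquad f_k(w)=\min_z\Big\{F_k(z)+\frac12\|w-z\|^2\Big\}.$$

The Moreau envelope $f_k$ is 1-smooth and $\mu/(1+\mu)$-strongly convex, and it depends only on $u_0,\dots,u_k$. Our function is $f=f_N$.

By (20) and $\|w^*\|\le1$, we have $h_N(w^*)=0$. Since $\ell_{N+1}(z)=-\mu\langle w^*,z-w^*\rangle$,

$$F_N(z)-F_N(w^*)=h_N(z)-\ell_{N+1}(z)+\frac\mu2\|z-w^*\|^2.\tag{21}$$

Hence $w^*$ minimizes $F_N$ and $f$, we have $f^*=F_N(w^*)$, and Assumption 1 holds.

**II. A simulated run.** Fix the seed, and answer the $k$th query using $f_k$ in place of $f$. If the method is undefined on some history, let it query the origin. Denote the resulting minimizer by $w_k$, and put $g_k=\nabla f_k(w_k)$ and $z_k=w_k-g_k$. Let $P_k$ be the orthogonal projector onto $S_k^\perp$. The optimality conditions for the envelope and for (2) give

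$$g_k\in\partial F_k(z_k),\qquad g_k=P_k(y_k-z_k).\tag{22}$$

The $k$th query and the $2k+1$ vectors

$$P_ky_k,\qquad P_ku_i\quad(i<k),\qquad z_i^{\perp i}\quad(i<k)$$

depend only on $u_0,\dots,u_{k-1}$. We require that, for every $k$,

$$|\langle u_k,x\rangle|<\gamma^2\|x\|\ \text{ for each nonzero }x\text{ in this list},\qquad\pi_k:=\|P_ku_k\|^2\ge\vartheta_k-\gamma.\tag{23}$$

In case (ii), $\dim S_k^\perp\ge2N+2$. We choose $u_k\in S_k^\perp$ orthogonal to $y_k$ and to all $u_i$ and $z_i$ with $i<k$. Then (23) holds.

In case (i), we draw $u_k$ uniformly from the unit vectors orthogonal to $u_0,\dots,u_{k-1}$. Conditionally on those vectors,

$$\mathbb E\langle u_k,x\rangle^2\le\frac{\|x\|^2}{n-k},\qquad\mathbb E\pi_k\ge\vartheta_k-\frac kn,\qquad\operatorname{Var}\pi_k\le\frac2{n-k}.$$

By Chebyshev's inequality and a union bound, (23) fails for some $k$ with probability $O((N+1)^2/(\gamma^4n))$. Under (i), this is at most $\varepsilon$. Averaging over the seed shows that, for some fixed $u_0,\dots,u_N$, condition (23) holds with probability at least $1-\varepsilon$ over the seed.

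It remains to prove that, under (23), the simulated run is the true run on $f$ and (9) holds.

**III. Progress in one iteration.** Fix $k$, and abbreviate $z=z_k$, $g=g_k$ and $z^\perp=z^{\perp k}$. Call $z$ *near* if $\|z\|\le6$ and $\|z^\perp\|\le18\gamma$. If $z$ is not near, then $\ell_j(z)\le2\|z\|+2$ and (20) imply

$$h_k(z)\ge\ell_j(z)+1\qquad(0\le j\le N+1).\tag{24}$$

Suppose now that $z$ is near. All subgradients of $h_k$ have norm at most $1/\gamma$, so (22) gives $\|P_ky_k\|\le1/\gamma+12$. Expanding $z$ in (22) and applying (23), we find

$$\langle g,u_k\rangle=\langle P_ky_k,u_k\rangle-\sum_{i<k}\zeta_i\langle P_ku_i,u_k\rangle-\pi_k\zeta_k-\langle P_kz^\perp,u_k\rangle=-\pi_k\zeta_k+O(\gamma).\tag{25}$$

Let $k<N$. If $\zeta_k<0$, every subgradient at $z$ of every piece of $h_k$ has inner product at most $b_k+\mu a_k+\gamma$ with $u_k$. Hence (22) gives

$$\langle g,u_k\rangle\le b_k+\mu a_k+\gamma+\mu\zeta_k.$$

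Combine this with (25), $\pi_k\ge\vartheta_k-\gamma$ and $|\zeta_k|\le6$. Whatever the sign of $\zeta_k$, we obtain

$$-\zeta_k\le\frac{b_k+\mu a_k}{\vartheta_k+\mu}+O(\gamma/\vartheta).\tag{26}$$

The left side of (8) is $\ell_k(0)-\ell_{k+1}(0)$, and $\ell_N(0)-\ell_{N+1}(0)=a_Nb_N$. Thus $\ell_j(0)$ decreases in $j$. For $j>k$, (8) and (26) now give

$$\ell_k(z)-\ell_j(z)\ge b_k\zeta_k+\ell_k(0)-\ell_j(0)-2\|z^\perp\|\ge\varepsilon-O(\gamma/\vartheta)>0.$$

Together with (24), this shows that, whether or not $z$ is near,

$$\ell_j(z)<h_k(z)\qquad(k<N,\ j>k).\tag{27}$$

**IV. The simulation is exact.** Let $k<N$. We claim that $h_N=h_k$ in a neighborhood of $z$. In view of (27), only the walls need to be compared.

If $z^\perp=0$, then (20) and $\ell_0(0)>0$ give

$$\Psi_N(z)-3\le\Psi_k(z)-3<\max\{\ell_0(z),\,3\|z\|-3\}.$$

So both walls are inactive around $z$.

If $z^\perp\ne0$, (23) gives $|\langle u_j,x^{\perp k}\rangle|<\gamma^2\|x^{\perp k}\|$ for all $k<j\le N$ and all $x$ close to $z$. Let $p$ attain $\Psi_k(x)$. The constraints defining $\Psi_k$ are invariant under orthogonal maps fixing $u_0,\dots,u_k$, so $p^{\perp k}$ is parallel to $x^{\perp k}$. Since $\|p\|\le1/\gamma$, it follows that $|\langle p,u_j\rangle|\le\gamma$ for $k<j\le N$. Thus $p$ is feasible for $\Psi_N$, and $\Psi_N(x)=\Psi_k(x)$. This proves the claim.

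The proximal map of $F_k$ is continuous, and local minimizers of convex functions are global. Hence $f=f_k$ in a neighborhood of $w_k$. Therefore $w_k$ is also the unique minimizer of $f$ on $y_k+S_k$, and the two germs agree. By induction on $k$, the simulated and true runs coincide. At $k=N$ this is automatic, because $f_N=f$.

**V. The final error.** Take $k=N$. By (21),

$$f(w_N)-f^*\ge h_N(z)-\ell_{N+1}(z)+\tfrac12\|g\|^2.$$

If $z$ is not near, this is at least one by (24), and (9) holds.

If $z$ is near, then $|\langle g,u_N\rangle|=|\langle g,P_Nu_N\rangle|\le\sqrt{\pi_N}\,\|g\|$. So (25) gives $|\zeta_N|\le\|g\|/\sqrt{\pi_N}+O(\gamma/\vartheta)$. Using $h_N\ge\ell_N$, we conclude that

$$f(w_N)-f^*\ge a_Nb_N-\frac{b_N\|g\|}{\sqrt{\pi_N}}+\frac{\|g\|^2}2-O(\gamma/\vartheta)\ge a_Nb_N-\frac{b_N^2}{2\vartheta_N}-O(\gamma/\vartheta^2).$$

For small $c$, the last error term is at most $\varepsilon$. ∎

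### A.5 Proof of Theorem 3

Take $\rho=R=1$, so that $\sigma=1/\kappa$.

**I. Upper bound.** Run Algorithm 1 for $K=\lceil\sqrt{8\theta\kappa}\rceil$ iterations, with the origin moved to a point at distance $D$ from the minimizer. Since $\theta\ge1/\kappa$, condition (7) holds with $\eta=1$. By Theorem 1 and (4), the expected error is at most $2\theta D^2/K^2\le\sigma D^2/4$. By strong convexity, the expected squared distance is at most $D^2/2$. Restarting from the output, $\lceil\log_2(1/\epsilon)\rceil$ such runs give the required accuracy.

**II. Lower bounds.** For part 2, we may assume $T\le(n-m)/2$, and we replace $\theta$ by one below. Put

$$N=T-1,\qquad\mu=\frac1{\kappa-1},\qquad q=\frac\mu{\theta+\mu},\qquad\chi=1-\sqrt q,\qquad G=\sqrt{\mu(\theta+\mu)}.$$

Then $\mu/(1+\mu)=\sigma$ and $1/\kappa\le q\le\min\{1/2,1/(\theta\kappa)\}$. Also $G\sqrt q=\mu$ and $G\chi=G-\mu\le\theta/2$.

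Suppose that $\chi^{2N+1}>4\epsilon$. We apply Proposition 2 with $\vartheta_k=\theta$ and

$$s=\chi\sqrt{1-\frac1{N+2}},\qquad a_k=\sqrt{1-s^2}\,s^k,\qquad b_k=G\chi a_k,\qquad\varepsilon=\frac{\mu\chi^{2N+2}}{100(N+2)}.$$

Here $\sum_ka_k^2\le1$, $1-s^2\ge\sqrt q$ and $s^{2N}\ge\chi^{2N}/e$. Hence $Ga_k^2\ge\mu\chi^{2N}/e$ for all $k\le N$. The left side of (8), minus the fraction on its right side, equals

$$Ga_k^2(\chi^2-s^2)\ge\frac{\mu\chi^{2N+2}}{e(N+2)}\ge\varepsilon,$$

so (8) holds. Furthermore,

$$a_Nb_N-\frac{b_N^2}{2\theta}\ge\frac34G\chi a_N^2\ge\frac3{4e}\,\mu\chi^{2N+1}.$$

The supposition $\chi^{2N+1}>4\epsilon$ implies $N\le\kappa/\epsilon$ and $1/\varepsilon=O(\kappa^2/\epsilon^2)$. Thus (i) holds in part 1, while (ii) holds in part 2. Proposition 2 yields expected error at least

$$(1-\varepsilon)\Big(\frac3{4e}\,\mu\chi^{2N+1}-\varepsilon\Big)\ge\frac\mu4\chi^{2N+1}>\epsilon\sigma,$$

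which contradicts the definition of $T$.

Therefore $\chi^{2N+1}\le4\epsilon$. Since $\chi\ge e^{-2\sqrt q}$ for $q\le1/2$, we obtain

$$T\ge\frac1{4\sqrt q}\ln\frac1{4\epsilon}\ge\frac14\sqrt{\theta\kappa}\,\ln\frac1{4\epsilon}.\qquad∎$$
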